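\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eR}{\mathbb R}
\newcommand{\eS}{\mathbb S}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\wcn}{\xrightarrow[n\to\infty]{\mathcal{D}}}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}
\newtheorem{lem}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[teo]{Remark}

\title{A Short Proof of the Convergence of $U$-Processes in H\"older Spaces with Application to Changed Segment Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ra\v ckauskas and Wendler found the null distribution of weighted $U$-statistic tests for a changed segment by means of a functional limit theorem in H\"older spaces. We give a short proof of both results. It rests on one elementary moment inequality for single sums, which is applied once to the linear part of the statistic and once in each variable to the degenerate part. Independent and absolutely regular observations are treated together, and no inequality or limit theorem for mixing sequences has to be quoted. One of the two mixing conditions of the original theorem turns out to be unnecessary.
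\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X_1,\dots,X_n$ be observations with values in a measurable space $(\eS,\cS)$. In the changed segment (or epidemic change) problem, one tests
$$
H_0:\ \text{all observations have the same distribution}
$$
against
$$
H_1:\ \text{the distribution is different on some unknown segment }\{k^*+1,\dots,m^*\}.
$$
Levin and Kline \cite{LK} treated a change in mean with a CUSUM type statistic, and Ra\v ckauskas and Suquet \cite{RS} introduced H\"older weights to gain power against short segments. Ra\v ckauskas and Wendler \cite{RW} combined these weights with two-sample $U$-statistics, such as the robust Wilcoxon statistic. Their main result is the limit distribution of the test statistic for independent and for absolutely regular observations.

The proof in \cite{RW} handles the two parts of Hoeffding's decomposition with different tools. For the linear part it quotes Rosenthal's inequality, the moment bound of Yokoyama \cite{Yok} and the invariance principle for strongly mixing sequences. For the degenerate part it estimates a fourfold sum of covariances, using a lemma of Yoshihara \cite{Yos} and a count of index configurations. H\"older norms are controlled through Ciesielski's sequence norm, and an equicontinuity argument leads from the process to the statistic. Later work on related problems also bounds the degenerate part separately, under a condition of the type $\sum_k k\beta_k<\infty$ on the mixing coefficients. See Dehling, Giraudo and Sharipov \cite{DGS} and Dehling, Vuk and Wendler \cite{DVW} for two-sample statistics, and Giraudo \cite{Gir} for one-sample statistics in H\"older spaces, including the critical exponent.

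Our aim is a simpler proof. From \cite{RW} we keep Hoeffding's decomposition and the passage from moments to tightness, which goes back to Lamperti \cite{Lam}. The main point is that the telescoping proof of moment bounds due to Rio \cite{Rio} (see also Dedecker and Doukhan \cite{DD}) still works if the summands depend on further observations, provided these lie on one side of the range of summation. The resulting inequality can be iterated, as is customary for $U$-statistics of independent data \cite{dlPG}. It then supplies every moment estimate we need, so the fourfold sum disappears together with the mixing condition it required. Moreover, the weight is concave, so the statistic is exactly a norm of the process and there is no discretization error to control. Beyond the basic theory of weak convergence and Brownian motion, the only theorem we quote is L\'evy's theorem on continuous processes with independent increments.

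Section \ref{sec:test} recalls the tests and states the result. The functional limit theorem is proved in Section \ref{sec:process}, and the null distribution is derived from it in Section \ref{sec:null}.

\section{Tests for a changed segment}\label{sec:test}

Let $(X_i)_{i\ge1}$ be strictly stationary with marginal distribution $P_X$. Let $h:\eS\times\eS\to\eR$ be measurable and antisymmetric, that is, $h(x,y)=-h(y,x)$. With $\rho_\gamma(t)=[t(1-t)]^\gamma$, put
$$
\Delta_{h,n}(k,m)=\sum_{k<i\le m}\ \sum_{\substack{1\le j\le n\\ j\notin(k,m]}}h(X_i,X_j),
\qquad
T_n(\gamma,h)=\max_{0\le k<m\le n}\frac{|\Delta_{h,n}(k,m)|}{\rho_\gamma((m-k)/n)},
$$
where $0/0=0$. For a standard Brownian bridge $B$, let
$$
T_\gamma=\sup_{0\le s<t\le1}\frac{|B(t)-B(s)|}{\rho_\gamma(t-s)}.
$$

We use the coefficients of absolute regularity in their total variation form (see \cite{Bra}). For random elements $Z$ and $Y$, let $\beta(Z,Y)$ be half the total mass of $|P_{(Z,Y)}-P_Z\otimes P_Y|$. Put $\beta_0=1$ and
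$$
\beta_k=\sup_j\beta\big((X_i)_{i\le j},(X_i)_{i\ge j+k}\big),\qquad k\ge1.
$$
This sequence is non-increasing. Writing $\|\cdot\|_a$ for the norm of $L^a$, we assume that for some $2<p<q<\infty$,
\begin{equation}\label{A}\tag{A}
M:=\sup_{i,j}\|h(X_i,X_j)\|_q<\infty,\qquad \sum_k\beta_k^{2/p-2/q}<\infty,\qquad 0\le\gamma<\frac12-\frac1p.
\end{equation}

\begin{teo}\label{main}
Assume \eqref{A} and let $h_1(x)=\int h(x,y)P_X(\dd y)$. Then the series
$$
\sigma^2=\var h_1(X_1)+2\sum_{k=2}^\infty\cov\big(h_1(X_1),h_1(X_k)\big)
$$
converges absolutely, and $n^{-3/2}T_n(\gamma,h)$ converges in distribution to $\sigma T_\gamma$. If $\sigma>0$, then
$$
\lim_{n\to\infty}P\big(n^{-3/2}\sigma^{-1}T_n(\gamma,h)\le x\big)=P(T_\gamma\le x)\quad\text{for all }x\in\eR.
$$
\end{teo}

\begin{rem}\label{cover}
Theorem \ref{main} contains Theorems 1 and 2 of \cite{RW}, because \eqref{A} holds in each of the following cases.
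\begin{itemize}
\item[(a)] \emph{The $X_i$ are independent, $E|h(X_1,X_2)|^q<\infty$ and $0\le\gamma<1/2-1/q$.} Here $\beta_k=0$ for $k\ge1$ and $h(x,x)=0$. Take $p$ slightly smaller than $q$.
\item[(b)] \emph{$M<\infty$, $\sum_k k^{r/2-1}\beta_k^{1-r/q}<\infty$ for some $2<r<q$, and $0\le\gamma<1/2-1/r$.} By monotonicity $k^{r/2}\beta_k^{1-r/q}$ is bounded, so $\beta_k^{2/r-2/q}=O(1/k)$. Take $p$ slightly smaller than $r$.
\item[(c)] \emph{$h$ is bounded, $\sum_k k^{r/2-1}\beta_k<\infty$ for some $r>2$, and $0\le\gamma<1/2-1/r$.} Now $\beta_k^{2/r}=O(1/k)$. Take $p$ as in (b), and $q$ so large that $2/p-2/q>2/r$.
\end{itemize}
Theorem 2 of \cite{RW} assumes (b) and, in addition, $\sum_k k\beta_k^{1-2/q}<\infty$.
\end{rem}

\section{The double partial sum process}\label{sec:process}

From now on \eqref{A} is assumed, and $C$ denotes constants that do not depend on $n$ or on the time indices. A \emph{polygonal line} is a function on $[0,1]$ which is affine on each interval between consecutive \emph{knots} $0,1/n,\dots,1$.

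Let $\cU_{h,n}$ be the polygonal line with
$$
\cU_{h,n}(k/n)=\sum_{i=1}^k\sum_{j=k+1}^nh(X_i,X_j).
$$
By antisymmetry, the sum of $h(X_i,X_j)$ over any square $I\times I$ vanishes. We may therefore let $j$ run from $1$ to $n$, both here and in $\Delta_{h,n}$, and this shows that
\begin{equation}\label{incr}
\Delta_{h,n}(k,m)=\cU_{h,n}(m/n)-\cU_{h,n}(k/n).
\end{equation}

Let $X_*$ have distribution $P_X$ and be independent of $(X_i)$. Comparison with $(X_1,X_{1+k})$ gives $E\min\{|h(X_1,X_*)|^q,N\}\le M^q+N\beta_k$. Letting $k\to\infty$ and then $N\to\infty$, we get $\|h(X_1,X_*)\|_q\le M$. Thus $h_1$ is defined $P_X$-almost everywhere (we set it to zero elsewhere), $\|h_1(X_1)\|_q\le M$, and $Eh_1(X_1)=0$ by antisymmetry. The kernel
$$
g(x,y)=h(x,y)-h_1(x)+h_1(y)
$$
is antisymmetric, and its $P_X$-integral in either variable vanishes almost everywhere. Put $S_k=\sum_{i\le k}h_1(X_i)$, let $W_n$ be the polygonal line with $W_n(k/n)=n^{-1/2}S_k$, and let $G_n=n^{-3/2}\cU_{g,n}$. Then Hoeffding's decomposition is
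\begin{equation}\label{hoeff}
n^{-3/2}\cU_{h,n}(t)=W_n(t)-tW_n(1)+G_n(t).
\end{equation}

\subsection{Moment bounds}

The following lemma combines Rio's telescoping with Yoshihara's comparison of a joint law and a product law. The parameter $V$ is what allows us to iterate it.

\begin{lem}\label{key}
Let $2\le a<b<\infty$ and let $I$ be a set of $\ell$ consecutive indices. Let $V$ be either a vector of observations whose indices all lie on the same side of $I$, or a random element independent of $(X_i)$. Suppose that $\phi$ is measurable, $\int\phi(V,x)P_X(\dd x)=0$ almost surely, and
$$
\max_{i\in I}E|\phi(V,X_i)|^b\le K^b,\qquad \int E|\phi(V,x)|^bP_X(\dd x)\le K^b.
$$
Then
$$
\Big\|\sum_{i\in I}\phi(V,X_i)\Big\|_a^2\le 2^{a-1}a^2K^2\,\ell\sum_{d=0}^{\ell-1}\beta_d^{2/a-2/b}.
$$
\end{lem}

\begin{proof}
List $(X_i)_{i\in I}$ as $Y_1,\dots,Y_\ell$, backwards in time if $V$ lies to the right of $I$ and forwards otherwise. Then $Z_i=(V,Y_1,\dots,Y_i)$ satisfies $\beta(Z_i,Y_j)\le\beta_{j-i}$ for $i\le j$. Put
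$$
\xi_j=\phi(V,Y_j),\qquad R_j=\xi_1+\dots+\xi_j,\qquad A=\max_{j\le\ell}\|R_j\|_a<\infty.
$$
Let $\psi(x)=|x|^a$ and $D_i=\psi'(R_i)-\psi'(R_{i-1})$, with $R_0=0$. By convexity $\psi(R_j)-\psi(R_{j-1})\le\psi'(R_j)\xi_j$, so for $m\le\ell$,
\begin{equation}\label{tele}
|R_m|^a\le\sum_{j\le m}\psi'(R_j)\xi_j=\sum_{i\le j\le m}D_i\xi_j.
\end{equation}
Since $|D_i|\le a^2(|R_{i-1}|+|R_i|)^{a-2}|\xi_i|$, H\"older's inequality gives
$$
\|D_i\|_c\le a^2(2A)^{a-2}K,\qquad\text{where } 1/c=1-2/a+1/b.
$$

Fix $i\le j$. Let $\mu$ be the law of $(Z_i,Y_j)$ and $\nu$ the product of its two marginals. As $D_i$ is a function of $Z_i$ and $\phi$ is centered in its last variable, $\int D_i\xi_j\,\dd\nu=0$. The measure $|\mu-\nu|$ is bounded by $\mu+\nu$ and has mass at most $2\beta_{j-i}$. With $\theta=2/a-2/b$ we have $1/c+1/b+\theta=1$, so H\"older's inequality for this measure yields
\begin{equation}\label{cov}
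|ED_i\xi_j|\le\int|D_i\xi_j|\,\dd|\mu-\nu|\le 2^{1/c}\|D_i\|_c\,2^{1/b}K\,(2\beta_{j-i})^\theta=2K\|D_i\|_c\,\beta_{j-i}^\theta.
\end{equation}
Taking expectations in \eqref{tele} and maximizing over $m$, we obtain
$$
A^a\le2a^2(2A)^{a-2}K^2\,\ell\sum_{d<\ell}\beta_d^\theta.
$$
If $A>0$, divide by $A^{a-2}$.
\end{proof}

\begin{lem}\label{moments}
For $0\le k<m\le n$,
$$
\|S_m-S_k\|_p\le C(m-k)^{1/2},\qquad \|\Delta_{g,n}(k,m)\|_2\le C(m-k)^{1/2}n^{1/2+1/p}.
$$
\end{lem}

\begin{proof}
Let $I=\{k+1,\dots,m\}$. The first bound is Lemma \ref{key} with $(a,b)=(p,q)$, constant $V$ and $\phi(V,x)=h_1(x)$.

Next let $J$ be $\{1,\dots,k\}$ or $\{m+1,\dots,n\}$. Lemma \ref{key} on $J$, with $(a,b)=(p,q)$, $V=X_i$, $\phi=g$ and $K=3M$, gives
$$
\Big\|\sum_{j\in J}g(X_i,X_j)\Big\|_p\le Cn^{1/2},\qquad i\in I\cup\{*\}.
$$
These are exactly the moment conditions needed to apply Lemma \ref{key} on $I$, with $(a,b)=(2,p)$, $V=(X_j)_{j\in J}$ and $\phi(V,x)=\sum_{j\in J}g(x,X_j)$. Hence
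$$
\Big\|\sum_{i\in I}\sum_{j\in J}g(X_i,X_j)\Big\|_2^2\le Cn(m-k)\sum_{d<n}\beta_d^{1-2/p}\le C(m-k)n^{1+2/p}.
$$
The last step uses $\beta_d\le C/(d+1)$, which holds because $(\beta_d)$ is non-increasing and summable. Adding the two choices of $J$ proves the second bound.
\end{proof}

\subsection{Polygonal lines}

Write $[f]_\alpha=\sup_{s<t}|f(t)-f(s)|/(t-s)^\alpha$. We need two known facts, and include their proofs. The first is familiar from work on H\"olderian invariance principles, see e.g.\ \cite{MRS}. The second is Kolmogorov's criterion, obtained from a double integral in the manner of Garsia, Rodemich and Rumsey \cite{GRR}.

\begin{lem}\label{knots}
Let $f$ be a polygonal line with values in a normed space, and let $\rho:[0,1]\to[0,\infty)$ be concave. If $\|f(t)-f(s)\|\le\rho(t-s)$ for all knots $s<t$, then the same holds for all $s<t$.
\end{lem}

\begin{proof}
The grid cuts $\{0\le s\le t\le1\}$ into squares and triangles. On each of them $\|f(t)-f(s)\|-\rho(t-s)$ is convex, and it is non-positive at the corners.
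\end{proof}

\begin{lem}\label{kolm}
Let $a\ge1$, $\lambda\le1$ and $0<\alpha<\lambda-1/a$. If a real random polygonal line $f$ satisfies $\|f(t)-f(s)\|_a\le K(t-s)^\lambda$ for all knots $s<t$, then $\|[f]_\alpha\|_a\le CK$, where $C$ depends only on $a$, $\lambda$ and $\alpha$.
\end{lem}

\begin{proof}
By Lemma \ref{knots}, the assumed bound extends to all $s<t$, and the supremum $H=[f]_\alpha$ is attained at a pair of knots $s<t$. For this pair let $\delta=t-s$, and let $\varepsilon=4^{-1/\alpha}$. If $u\in[s,s+\varepsilon\delta]$ and $v\in[t-\varepsilon\delta,t]$, then $0<v-u\le\delta$ and
$$
|f(v)-f(u)|\ge H\delta^\alpha-2H(\varepsilon\delta)^\alpha=H\delta^\alpha/2.
$$
Therefore
$$
\varepsilon^2(H/2)^a\le\iint_{0\le u<v\le1}\frac{|f(v)-f(u)|^a}{(v-u)^{\alpha a+2}}\,\dd u\,\dd v.
$$
The integrand has expectation at most $K^a(v-u)^{(\lambda-\alpha)a-2}$, which is integrable because $(\lambda-\alpha)a>1$.
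\end{proof}

\subsection{Functional limit theorem}

Let $\cH^o_\gamma[0,1]$ be the separable Banach space of functions $f$ such that $|f(t)-f(s)|=o(|t-s|^\gamma)$ uniformly as $|t-s|\to0$, with norm $|f(0)|+[f]_\gamma$. By Remark \ref{cover}, the next theorem contains Theorems 11 and 15 of \cite{RW}.\footnote{Theorem 15 of \cite{RW} displays only the moment of $h(X_1,X_2)$. Its proof uses the bound for all pairs $(i,j)$, as assumed in Theorem 2 there, and we read it in this way. For dependent data, a single pair does not ensure that $h_1$ exists.}

\begin{teo}\label{fclt}
Under \eqref{A}, the series defining $\sigma^2$ converges absolutely and
$$
n^{-3/2}\cU_{h,n}\wcn\sigma B\quad\text{in }\cH^o_\gamma[0,1].
$$
\end{teo}

\begin{proof}
Increasing $\gamma$ strengthens the claim, so assume $0<\gamma<\alpha<1/2-1/p$. By \eqref{hoeff}, it suffices to show that $G_n$ tends to zero and that $W_n$ converges to a Brownian motion with variance parameter $\sigma^2$.

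\emph{Degenerate part.} For knots $s<t$ we have $n(t-s)\ge1$. So \eqref{incr} for $g$ and Lemma \ref{moments} give
$$
\|G_n(t)-G_n(s)\|_2\le Cn^{1/p-1/2}(t-s)^{1/2}\le Cn^{\alpha+1/p-1/2}(t-s)^{1/2+\alpha}.
$$
By Lemma \ref{kolm}, $\|[G_n]_\gamma\|_2\le Cn^{\alpha+1/p-1/2}\to0$. Also $G_n(0)=0$.

\emph{Tightness of the linear part.} Lemmas \ref{moments} and \ref{kolm} give $\sup_n\|[W_n]_\alpha\|_p<\infty$. The sets $\{f:f(0)=0,\ [f]_\alpha\le N\}$ are compact in $\cH^o_\gamma[0,1]$, by the Arzel\`a--Ascoli theorem and the inequality $[f]_\gamma\le[f]_\alpha^{\gamma/\alpha}(2\sup|f|)^{1-\gamma/\alpha}$. Hence $(W_n)$ is tight.

\emph{The limit.} We use the classical argument of \cite[Section 19]{Bil}. Inequality \eqref{cov} with $\phi=h_1$, $(a,b)=(2,q)$ and $i=1$ gives
$$
|\cov(h_1(X_1),h_1(X_j))|\le2M^2\beta_{j-1}^{1-2/q}.
$$
This is summable, so $ES_n^2/n\to\sigma^2$. Let $W$ be a subsequential limit in distribution of $(W_n)$. Since $W_n(t)$ is bounded in $L^p$ and $p>2$, the first two moments converge: $EW(t)=0$ and $EW(t)^2=\sigma^2t$.

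For $s<s'<t$, the path $(W_n(u))_{u\le s}$ and the increment $W_n(t)-W_n(s')$ depend on two blocks of observations whose distance tends to infinity. As $\beta_k\to0$, their limits are independent. Letting $s'\downarrow s$ shows that $W$ has independent increments. By L\'evy's theorem, a continuous process that starts at zero and has independent increments is Gaussian \cite[Theorem 13.4]{Kal}. Thus $W$ is the required Brownian motion.
\end{proof}

\section{Limit distribution under the null hypothesis}\label{sec:null}

\begin{proof}[Proof of Theorem \ref{main}]
If $f(0)=f(1)=0$ and $\delta=t-s>0$, then $|f(t)-f(s)|$ is at most $[f]_\gamma\delta^\gamma$, and also at most $|f(t)|+|f(s)|\le2[f]_\gamma(1-\delta)^\gamma$. Since $\min\{\delta,1-\delta\}\le2\delta(1-\delta)$,
\begin{equation}\label{F}
F(f):=\sup_{0\le s<t\le1}\frac{|f(t)-f(s)|}{\rho_\gamma(t-s)}\le4[f]_\gamma.
\end{equation}
So $F$ is a continuous norm on the closed subspace $\{f(0)=f(1)=0\}$ of $\cH^o_\gamma[0,1]$, which contains $\cU_{h,n}$ and $B$. The weight $\rho_\gamma$ is concave, so \eqref{incr} and Lemma \ref{knots}, with $\rho=T_n(\gamma,h)\rho_\gamma$, give $T_n(\gamma,h)=F(\cU_{h,n})$. By Theorem \ref{fclt} and the continuous mapping theorem,
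$$
n^{-3/2}T_n(\gamma,h)\wcn F(\sigma B)=\sigma T_\gamma.
$$

The distribution functions converge at every $x$ because $T_\gamma$ has no atoms. This is a standard property of such Gaussian suprema (cf.\ \cite{Tsi}), left implicit in \cite{RW}, and we add a proof for completeness. We have $T_\gamma=\sup_DY$, where
$$
Y(s,t)=\frac{B(t)-B(s)}{\rho_\gamma(|t-s|)},\qquad D=\{(s,t)\in[0,1]^2:0<|t-s|<1\}.
$$
By \eqref{F} with an exponent in $(\gamma,1/2)$, $Y$ tends to zero as $|t-s|$ tends to $0$ or $1$, so the supremum is attained. For $z\in D$, Gaussian regression gives $Y=c_zY(z)+Y_z'$, where the process $Y_z'$ is independent of $Y(z)$ and $c_z$ is a continuous non-random function with $c_z(z)=1$. Let $N_z=\{1/2<c_z<2\}$. Given $Y_z'$, the variable $\sup_{N_z}Y$ is a strictly increasing function of the non-degenerate normal variable $Y(z)$, so it has no atoms. Countably many of the open sets $N_z$ cover $D$, and $T_\gamma$ equals one of the corresponding suprema. Hence $P(T_\gamma=x)=0$ for every $x$.
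\end{proof}

\end{document}
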